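# Learned primal-dual solvers with tied weights: an iterated-logarithm law for memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the primal-dual schemes of Banert, Ringh, Adler, Karlsson and Öktem, which keep $N$ primal and $N$ dual variables and are tuned for a budget of $n$ iterations. We ask how much accuracy each additional variable can buy when all iterations share the same coefficients. For monotone inclusions and the usual step sizes, the best worst-case residual of a convergent scheme has order $\sqrt{\log^{(N-2)}n}\,/n$, where $\log^{(j)}$ is the $j$-fold logarithm. If the iterates are only required to stay bounded, the order is $\log^{(N-1)}n\,/n$. The upper and lower bounds agree up to absolute constants. Consequently, a convergence guarantee costs less than one primal and one dual variable. Moreover, $\log^*n-O(1)$ variables are necessary and sufficient for the optimal order $1/n$.

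## 1 Introduction

The optimality conditions of many nonsmooth convex problems take the form

$$
L\bar x\in B^{-1}\bar y,\qquad -L^*\bar y\in A\bar x, \tag{1.1}
$$

with $A,B$ maximally monotone and $L$ linear. Banert et al. [1] proposed to learn a solver for (1.1) for a prescribed number $n$ of iterations. Their architecture evaluates $L$, $L^*$ and two resolvents once per iteration, and it mixes several stored variables through trainable matrices. In their experiments the weights are *tied*, meaning that every iteration uses the same matrices. With two or three variables on each side, they observed that accuracy on the training task improves both with more memory and when convergence is not enforced.

These observations suggest a question. *What is one more variable worth to a scheme with tied weights, and how does that compare with the cost of a convergence guarantee?* We answer it for the worst-case residual. The best attainable orders begin as follows.

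| $N$ | convergent schemes | schemes with bounded iterates |
|---|---|---|
| 2 | $1/\sqrt n$ | $\log n\,/n$ |
| 3 | $\sqrt{\log n}\,/n$ | $\log\log n\,/n$ |
| 4 | $\sqrt{\log\log n}\,/n$ | $\log\log\log n\,/n$ |

The upper bounds in the first row are known. The proximal point method has exact order $1/\sqrt n$ [2], and $\log n/n$ results from the regularization argument familiar from [3]. With coefficients that change in every iteration, Halpern-type methods attain $1/n$ [4, 5, 6], which is optimal [7]. The memory of methods with varying coefficients is studied in [8].

For stationary methods, the closest results are the lower bounds of Arjevani and Shamir [9] and of Golowich, Pattathil and Daskalakis [10]. The latter give order $1/\sqrt n$ in monotone games for any finite memory. Those bounds fix the method and let $n\to\infty$. A learned scheme is chosen after $n$, and the table shows that this changes the answer.

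Our solvers couple the iterate to exponential moving averages on widely separated time scales. One such average appears in the golden ratio algorithm [11], and several time scales appear in aggregated momentum [12]. Our lower bound uses transfer functions, as is common since [13]. It shows that each new time scale needs a pole of its own.

Section 2 fixes the setting and states the main theorem. Section 3 constructs the solvers, and Section 4 proves the lower bounds.

## 2 Background and main result

### 2.1 Fundamental notions

For a maximally monotone operator $M$, write $J^\tau_M=(\mathrm{Id}+\tau M)^{-1}$. This map is firmly nonexpansive, that is,

$$\|Jv-Jv'\|^2\le\|v-v'\|^2-\|(v-Jv)-(v'-Jv')\|^2 .$$

If a composition of two firmly nonexpansive maps has a fixed point, its iterates converge weakly to one [14, Chapters 4 and 5].

We also need two classical facts from complex analysis. If $F$ is holomorphic on the unit disc and $\operatorname{Re}F\ge0$, then

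$$|F(w)|\le|F(0)|\,\frac{1+|w|}{1-|w|}. \tag{2.1}$$

If a polynomial $P$ of degree at most $d$ is bounded by $1$ on the closed unit disc, then $|P'|\le d$ there and $|P(w)|\le|w|^d$ outside. These are Bernstein's inequalities.

Put $\ell_0(n)=n$ and $\ell_{j+1}(n)=\max\{1,\log\ell_j(n)\}$. Let $\log^*n$ be the least $j$ with $\ell_j(n)=1$. We usually write $\ell_j$ for $\ell_j(n)$. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants.

### 2.2 Schemes with tied weights

Let $A$ and $B$ act on real Hilbert spaces $\mathcal X$ and $\mathcal Y$, and let $L\colon\mathcal X\to\mathcal Y$. The solutions of (1.1) are the zeros of

$$S(x,y)=(Ax+L^*y)\times(B^{-1}y-Lx).$$

We call the problem *admissible* if $\|L\|\le1$ and $S$ has a zero of norm at most $1$. The following is the architecture of [1, Section 4.2] with constant matrices. We call it a *scheme of size $N$*.

**Algorithm 2.1.** Choose $\sigma,\tau>0$ and $\mathbf A,\mathbf B,\mathbf C,\mathbf D\in\mathbb R^{N\times N}$. Start all variables at zero. For $k=1,2,\dots$, set

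$$
\begin{aligned}
(y^1_k,\dots,y^N_k)^\top&=\mathbf A\,\operatorname{diag}(J^\sigma_{B^{-1}},\mathrm{Id},\dots,\mathrm{Id})\,\mathbf B\,(Lx^1_{k-1},y^2_{k-1},\dots,y^N_{k-1})^\top,\\
(x^1_k,\dots,x^N_k)^\top&=\mathbf C\,\operatorname{diag}(J^\tau_{A},\mathrm{Id},\dots,\mathrm{Id})\,\mathbf D\,(L^*y^1_{k},x^2_{k-1},\dots,x^N_{k-1})^\top .
\end{aligned}
$$

Let $p_k=J_A^\tau\tilde x_k$ and $q_k=J^\sigma_{B^{-1}}\tilde y_k$ be the two resolvent evaluations in iteration $k$. The usual primal-dual *residual* is

$$
\mathrm{res}_k=\Big(\frac{\tilde x_k-p_k}{\tau}+L^*q_k,\ \frac{\tilde y_k-q_k}{\sigma}-Lp_k\Big)\in S(p_k,q_k).
$$

Let $\varepsilon_n$ be the supremum of $\|\mathrm{res}_n\|$ over all admissible problems.

A scheme is *stable* if $(p_k,q_k)$ is bounded for every admissible problem. It is *convergent* if this sequence always converges weakly to a solution. Convergent schemes are stable.

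### 2.3 The trade-off between memory and accuracy

**Theorem 2.2.** *Let $N\ge2$ and $n\ge1$. Consider either of the following classes:*

- *the convergent schemes of size $N$, with $\varphi=\sqrt{\ell_{N-2}(n)}$;*
- *the stable schemes of size $N$, with $\varphi=\ell_{N-1}(n)$.*

*Then the following holds.*

*(a) The class contains a scheme with $\sigma=\tau=\frac12$ and $\varepsilon_n\le C\varphi/n$.*

*(b) Every scheme in the class satisfies*

$$\varepsilon_n\ge\frac cn\max\Big\{\frac{\varphi}{\min\{\sigma,\tau\}},\ \tau\Big\}.$$

Under the usual condition $\sigma\tau\le1$, or any other fixed bound on $\sigma\tau$, the optimal order is therefore $\varphi/n$. For fixed $N$, imposing convergence then loses an unbounded factor as $n\to\infty$. Yet the best convergent scheme of size $N+1$ beats every stable scheme of size $N$, again by an unbounded factor.

The next consequence needs no condition on the step sizes.

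**Corollary 2.3.** *In either class, schemes of size $N(n)$ can attain $\varepsilon_n=O(1/n)$ if and only if $N(n)\ge\log^*n-O(1)$.*

*Proof.* Part (b) gives $n\varepsilon_n\ge c\max\{\varphi/\tau,\tau\}\ge c\sqrt\varphi$. Together with (a), this shows that the order $1/n$ is attainable exactly when $\varphi$ stays bounded. Finally, $\ell_j(n)$ stays bounded exactly when $\log^*n-j$ is bounded above. ∎

## 3 A family of solvers with several time scales

We first treat a single maximally monotone operator $M$ on a Hilbert space $\mathcal H$, with a zero $\bar z$. Put $J=J^1_M$ and $\omega_i=2^{-i}$.

**Algorithm 3.1.** Choose $m\ge1$, rates $0<\alpha_1\le\dots\le\alpha_{m-1}\le\frac12$, and $\gamma\in[0,\frac12]$. Start from $z_0^0=\dots=z_0^{m-1}=0$. For $k=1,2,\dots$, set

$$
\begin{aligned}
z^i_k&=z^i_{k-1}+\alpha_i(z^0_{k-1}-z^i_{k-1}),\qquad 1\le i<m,\\
v_k&=z^0_{k-1}-\sum_{i=1}^{m-1}\omega_i(z^i_k-z^i_{k-1}),\\
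z^0_k&=J\big((1-\gamma)v_k\big).
\end{aligned}
$$

The residual is $u_k=(1-\gamma)v_k-z^0_k\in Mz^0_k$.

The rates are chosen according to the following idea. Within $n$ steps, an average with rate $a/n$ damps all faster oscillations by a factor $e^{-ca}$. The slower oscillations have residual $O(a/n)$, so an average with rate of order $(\log a)/n$ suffices to treat them in turn.

### 3.1 Convergence analysis

Fix $n_0\ge3$ such that $240\cdot4^{\log^*n}\log n\le n$ for all $n\ge n_0$.

**Theorem 3.2.** *Let $n\ge n_0$, $1\le m\le\log^*n$, and*

$$\alpha_i=120\cdot4^i\,\ell_{m-i}/n. \tag{3.1}$$

*(a) If $\gamma=0$, then $z^0_k$ converges weakly to a zero of $M$, and $\|u_n\|\le C\|\bar z\|\sqrt{\ell_{m-1}}/n$.*

*(b) If $\gamma=24\ell_m/n$, then $z^0_k$ is bounded, and $\|u_n\|\le C\|\bar z\|\,\ell_m/n$.*

#### 3.1.1 Proof of Theorem 3.2

By scaling, we may assume $\|\bar z\|\le1$. On $\mathcal H^m$ define the quadratic forms

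$$
Q_1(\xi)=\sum_{i=0}^{m-1}\omega_i\|\xi^i\|^2,\qquad Q_2(\xi)=\sum_{i=1}^{m-1}\omega_i\alpha_i\|\xi^0-\xi^i\|^2,
$$

and use the inner product associated with $Q_1$. Put $\xi_k=(z_k^0,\dots,z_k^{m-1})$. Let $W$ be the linear map defined by the first two lines of Algorithm 3.1, so that $W\xi_{k-1}=(v_k,z^1_k,\dots,z^{m-1}_k)$. Then

$$\langle\xi-W\xi,\eta\rangle=\sum_{i\ge1}\omega_i\alpha_i\langle\xi^0-\xi^i,\eta^0-\eta^i\rangle .$$

Since $\alpha_i\le\frac12$ and $\sum_{i\ge1}\omega_i\le1$, we have $Q_2\le Q_1$. Thus $W$ is self-adjoint and $0\le W\le\mathrm{Id}$. In particular, $W$ is firmly nonexpansive and

$$Q_1(W\xi)\le Q_1(\xi)-Q_2(\xi),\qquad Q_1(\xi-W\xi)\le Q_2(\xi). \tag{3.2}$$

We will follow the quantities

$$d_k=\xi_k-\xi_{k-1},\qquad E_k=Q_1(d_k),\qquad \delta_k=Q_2(\xi_{k-1})=\sum_{i\ge1}\frac{\omega_i}{\alpha_i}\|d^i_k\|^2 .$$

**Lemma 3.3.** *Let $\gamma=0$. Then $z_k^0$ converges weakly to a zero of $M$, and*

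$$\sum_{k\ge1}\delta_k\le2,\qquad E_{k+1}\le E_k-Q_2(d_k),\qquad E_k\le\frac4k,\qquad\|u_k\|^2\le2E_k .$$

*Proof.* One iteration is the composition of the firmly nonexpansive maps $W$ and $\operatorname{diag}(J,\mathrm{Id},\dots,\mathrm{Id})$. Its fixed points are the vectors $(z,\dots,z)$ with $0\in Mz$. This gives weak convergence.

Put $\bar\xi=(\bar z,\dots,\bar z)$. From (3.2) and the firm nonexpansiveness of $J$,

$$Q_1(\xi_k-\bar\xi)\le Q_1(\xi_{k-1}-\bar\xi)-\delta_k-\|u_k\|^2. \tag{3.3}$$

Hence $\sum_k(\delta_k+\|u_k\|^2)\le Q_1(\bar\xi)\le2$. The second inequality follows by applying (3.2) to $d_k$.

Next, $d_k=(W\xi_{k-1}-\xi_{k-1})-(u_k,0,\dots,0)$, so $E_k\le2\delta_k+2\|u_k\|^2$. Thus $(E_k)$ is nonincreasing with sum at most $4$, which gives the third inequality. The last one follows from $u_k=-\sum_{i\ge0}\omega_id^i_k$ and Cauchy–Schwarz. ∎

The next estimate interpolates between the two dissipated quantities $Q_2(d_k)$ and $\delta_k$, in the manner of Nash's inequality [15].

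**Proposition 3.4.** *Let $\gamma=0$. For every $1\le i<m$ and $k\ge1$,*

$$E_{k+1}\le\Big(1-\frac{\omega_i\alpha_i}{5}\Big)E_k+\alpha_i^2\delta_k. \tag{3.4}$$

*Proof.* Write $d=d_k$ and $X=Q_2(d)/\alpha_i+\alpha_i\delta_k$. Because the rates are ordered,

$$X\ge\sum_{l\ge i}\omega_l\|d^0-d^l\|^2+\sum_{1\le l\le i}\omega_l\|d^l\|^2 .$$

The two terms with $l=i$ give $\omega_i\|d^0\|^2\le2X$. For $l>i$, use $\|d^l\|^2\le2\|d^0\|^2+2\|d^0-d^l\|^2$ and $\sum_{l>i}\omega_l\le\frac12$. We obtain

$$E_k\le2\|d^0\|^2+2X\le5X/\omega_i .$$

Therefore $Q_2(d)\ge\omega_i\alpha_iE_k/5-\alpha_i^2\delta_k$, and Lemma 3.3 gives (3.4). ∎

*Proof of Theorem 3.2.* The choice of $n_0$ ensures that the parameters lie in the ranges required by Algorithm 3.1.

(a) By Lemma 3.3, it suffices to prove

$$E_{\lfloor3n/4\rfloor}\le C\ell_{m-1}/n^2. \tag{3.5}$$

For $m=1$ this follows from $E_k\le4/k$. Let $m\ge2$, and define an auxiliary number $\alpha_m$ by (3.1). Then $E_1\le4\le3\alpha_m^2$.

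Suppose that $E_k\le3\alpha_{i+1}^2$ for some $1\le i<m$, and let $t_i=\lceil2^{-i}n/4\rceil$. By (3.1),

$$\omega_i\alpha_it_i/5\ge6\ell_{m-i},\qquad \alpha_{i+1}\le4e^{\ell_{m-i}}\alpha_i .$$

Iterating (3.4) and using $\sum_k\delta_k\le2$, we get

$$E_{k+t_i}\le e^{-6\ell_{m-i}}E_k+2\alpha_i^2\le(48e^{-4}+2)\alpha_i^2\le3\alpha_i^2 .$$

Apply this for $i=m-1,\dots,1$. It gives $E_k\le3\alpha_1^2$ for some $k\le n/4+m$.

Now sum (3.4), with $i=1$, over the next $t=\lceil n/4\rceil$ iterations. Since $(E_k)$ is nonincreasing,

$$\frac{\alpha_1t}{10}E_{k+t}\le E_k+2\alpha_1^2\le5\alpha_1^2 .$$

Thus $E_{k+t}\le200\alpha_1/n$. As $k+t\le n/2+m+1\le\lfloor3n/4\rfloor$, this proves (3.5).

(b) The map $v\mapsto J((1-\gamma)v)$ is the resolvent of $M_\gamma=(M+\gamma\,\mathrm{Id})/(1-\gamma)$. This operator has the zero $z_\gamma=J_M^{1/\gamma}0$. Monotonicity gives $\langle z_\gamma,z_\gamma-\bar z\rangle\le0$, so $\|z_\gamma\|\le1$.

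The analysis for $\gamma=0$ therefore applies with $M_\gamma$ in place of $M$. In particular, the iterates are bounded, (3.5) holds, and $\|v_n-z_n^0\|^2\le2E_n$. By (3.2) and (3.3), also $\|v_n\|\le1+\sqrt2$.

The resolvent of $M_\gamma$ is $(1-\gamma)$-Lipschitz. With $d=d_k$, this gives

$$E_{k+1}\le E_k-Q_2(d)-\gamma\|(Wd)^0\|^2 .$$

Since $\gamma\le\alpha_i$ for all $i$ and $\gamma\le\frac12$, the second inequality in (3.2) yields

$$E_k\le3\|d^0\|^2+2Q_2(d)/\gamma\le6\big(\|(Wd)^0\|^2+Q_2(d)/\gamma\big).$$

Hence $E_{k+1}\le(1-\gamma/6)E_k$. Starting from (3.5), we obtain $E_n\le Ce^{-\ell_m}\ell_{m-1}/n^2\le C/n^2$. Finally, $\|u_n\|\le\sqrt{2E_n}+3\gamma$. ∎

### 3.2 Application to the primal-dual problem

We use the interpretation, due to He and Yuan [16], of the Chambolle–Pock step [17] as a resolvent.

*Proof of Theorem 2.2(a).* Let

$$V=\begin{pmatrix}2\,\mathrm{Id}&L^*\\L&2\,\mathrm{Id}\end{pmatrix},\qquad\text{so that}\quad\mathrm{Id}\le V\le3\,\mathrm{Id}.$$

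The operator $M=V^{-1}S$ is maximally monotone for the inner product $\langle V\cdot,\cdot\rangle$. Its resolvent maps $(x,y)$ to $(p,q)$, where

$$q=J^{1/2}_{B^{-1}}\big(y+\tfrac12Lx\big),\qquad p=J^{1/2}_A\big(x-\tfrac12L^*(2q-y)\big).$$

For this $M$, Algorithm 3.1 is a scheme of size $m+1$. Before iteration $k$, store $(x^2,y^2)=v_k$, $(x^{i+2},y^{i+2})=z^i_k$ for $1\le i<m$, and $x^1=(1-\gamma)x^2$. The four matrices act as follows.

- $\mathbf B$ forms $(1-\gamma)y^2+\frac12Lx^1$ in the first entry and copies the others.
- $\mathbf A$ forms $y^1=2q_k-(1-\gamma)y^2$ and applies the scalar matrix $W$ to $(q_k,y^3,\dots,y^{m+1})$.
- $\mathbf D$ forms $(1-\gamma)x^2-\frac12L^*y^1$ in the first entry and copies the others.
- $\mathbf C$ applies $W$ to $(p_k,x^3,\dots,x^{m+1})$ and sets $x^1$ to $1-\gamma$ times the new $x^2$.

Surplus variables are kept at zero. We have $(p_k,q_k)=z_k^0$ and $\mathrm{res}_k=Vu_k$, and the changes of norm cost at most a factor $3$.

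For $n\ge n_0$, apply Theorem 3.2 with $m=\min\{N-1,\log^*n\}$. If $m=\log^*n$, then $\ell_{m-1}\le e$ and $\ell_m=1$, while $\varphi\ge1$. For $n<n_0$, take $m=1$ and $\gamma=0$, and use Lemma 3.3. ∎

## 4 Lower bounds

### 4.1 Reduction to a transfer function

Fix $n$ and a stable scheme of size $N=m+1$. For $\operatorname{Re}b>0$, consider the admissible problem

$$\mathcal X=\mathbb C,\qquad\mathcal Y=\{0\},\qquad\tau Ax=\frac{x-1}{nb}. \tag{4.1}$$

Put $g_k(b)=1-p_k$. Then $\|\mathrm{res}_k\|=|g_k(b)|/(n\tau|b|)$, and hence

$$\varepsilon_n\ge\frac{R}{n\tau},\qquad\text{where}\quad R=\sup_{\operatorname{Re}b\ge1/n}\ \min_{1\le k\le n}\frac{|g_k(b)|}{|b|}. \tag{4.2}$$

**Theorem 4.1.** *We have $R\ge c\,\ell_m$. If the scheme is convergent, then $R\ge c\sqrt{\ell_{m-1}}$.*

To describe $g_k$, write $\mathbf x_k=(x^2_k,\dots,x_k^N)^\top$ and $u_k=\tilde x_k-p_k$. Since $L=0$, there are $\mathbf F\in\mathbb R^{m\times m}$ and $\mathbf c,\mathbf d\in\mathbb R^m$, independent of $b$, with

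$$\tilde x_k=\mathbf d^\top\mathbf x_{k-1},\qquad\mathbf x_k=\mathbf F\mathbf x_{k-1}-\mathbf cu_k .$$

It follows that $\sum_{k\ge1}p_k\zeta^{-k}=-Z(\zeta)\sum_{k\ge1}u_k\zeta^{-k}$, where $Z(\zeta)=1+\mathbf d^\top(\zeta I-\mathbf F)^{-1}\mathbf c$. We magnify the neighborhood of $\zeta=1$ by setting

$$\zeta=1+\frac sn,\qquad f(s)=\frac{Z(\zeta)}{n},\qquad\Omega=\{s:|s+n|>n\},\qquad P_k(s)=\Big(1+\frac sn\Big)^{k-1}.$$

Since $u_k=-g_k/(nb)$, we obtain

$$\sum_{k\ge1}g_k\zeta^{-k}=\frac1{\zeta-1}\,\frac b{b+f(s)},\qquad g_k=\frac1{2\pi\mathrm i}\oint\frac{b\,P_k(s)}{s\,(b+f(s))}\,ds, \tag{4.3}$$

where the integral is over a large circle. We write $I_k(\rho)$ for the same expression integrated over $|s|=\rho$.

By stability, the series in (4.3) converges for $|\zeta|>1$. Thus $f\ne-b$ on $\Omega$ whenever $\operatorname{Re}b>0$. Therefore $f$ has no poles in $\Omega$, and $\operatorname{Re}f\ge0$ there. Since $Z(\infty)=1$, inequality (2.1) gives

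$$|f(s)|\le\frac1n+\frac2{\operatorname{Re}s}\qquad\text{for }\operatorname{Re}s>0. \tag{4.4}$$

List the poles of $f$ with multiplicity, in the order $|s_1|\le|s_2|\le\cdots$. There are at most $m$ of them. If the scheme is convergent, then $g_k\to0$, so $(\zeta-1)\sum_k g_k\zeta^{-k}\to0$ as $\zeta\downarrow1$. By (4.3), this forces $s_1=0$.

### 4.2 Proof of Theorem 4.1

We show that $f$ is close to $\mu/s$ on any wide annulus without poles. Such an annulus then contains a slowly decaying mode, which makes $R$ large. Counting poles completes the proof. Throughout, $1\le k\le n$.

**Lemma 4.2.** *We have $\frac18\le R<\infty$. Moreover, let $K\ge1$ and $0<\rho\le n$, and suppose that $|f|\le K/\rho$ on $|s|=\rho$. If $\operatorname{Re}b\ge2K/\rho$, then*

$$|g_k-I_k(\rho)|\le2\sqrt{\frac K{\rho\operatorname{Re}b}}. \tag{4.5}$$

*Proof.* For $\operatorname{Re}b>0$, the rational function $h=f/(b+f)$ is bounded on $\overline\Omega$. The inequality $\operatorname{Re}f\ge0$ implies $|h|^2\operatorname{Re}b\le\operatorname{Re}(bh)$. Average this over the circle $\partial\Omega$ and use $|bh(\infty)|\le1/n$. The result is

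$$\frac1{2\pi}\int_{\partial\Omega}|h|^2\,|ds|\le\frac1{\operatorname{Re}b}. \tag{4.6}$$

Write $h=\sum_{l\ge0}h_l\zeta^{-l}$. Then (4.6) says $\sum_l|h_l|^2\le1/(n\operatorname{Re}b)$. By (4.3), $1-g_k=\sum_{l<k}h_l$, so $|1-g_k|\le(\operatorname{Re}b)^{-1/2}$. This shows $R<\infty$, and $b=4$ gives $R\ge\frac18$.

Up to sign, $g_k-I_k(\rho)$ is the integral of $hP_k/(2\pi\mathrm is)$ over the boundary of $\{|s+n|<n,\ |s|>\rho\}$. On this boundary $|P_k|\le1$.

On the arc in $\partial\Omega$ we have $\frac1{2\pi}\int|s|^{-2}|ds|\le1/\rho$. By (4.6) and Cauchy–Schwarz, this arc contributes at most $(\rho\operatorname{Re}b)^{-1/2}$. The other arc is less than half of the circle $|s|=\rho$, and there $|h|\le2K/(\rho\operatorname{Re}b)$. It contributes at most $K/(\rho\operatorname{Re}b)$. Adding the two bounds gives (4.5). ∎

Call $(j,\rho)$ a *gap* if

$$0<\rho\le n\qquad\text{and}\qquad\sum_{i>j}\frac1{|s_i|}\le\frac1{4\rho}.$$

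**Lemma 4.3.** *There is an absolute constant $C_0\ge1$ with the following property. Let $(j,\rho)$ be a gap and put $K=C_0^{j+1}$. Suppose that $0<r\le\rho/K$ and $|s_i|\le r$ for $i\le j$. Let $\mu$ be the sum of the residues of $f$ in $|s|\le r$. Then $|\mu|\le K$, we have $|f|\le K/\rho$ on $|s|=\rho$, and*

$$\Big|f(s)-\frac\mu s\Big|\le\frac{K|\mu|r}{|s|^2}+\frac K\rho\qquad\text{for }2r\le|s|\le\rho. \tag{4.7}$$

*Proof.* By (4.4), $|f|\le2/\rho$ on the line $\operatorname{Re}s=2\rho$. Let $s_i^*=4\rho-\bar s_i$ be the reflection of $s_i$ in this line. The maximum principle, applied to $f\prod_i(s-s_i)/(s-s_i^*)$, gives

$$|f(s)|\le\frac2\rho\prod_i\frac{|s-s_i^*|}{|s-s_i|}\qquad\text{for }\operatorname{Re}s\le2\rho .$$

On $|s|=2\rho$, the $i$th factor is at most $7$ if $i\le j$, and at most $1+16\rho/|s_i|$ if $i>j$. Hence $|f|\le2e^47^j/\rho$ on that circle.

Write $f=f_0+f_1$, where $f_0$ is the sum of the principal parts at the poles in $|s|\le r$. Cauchy's formula on $|s|=2\rho$ gives

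$$|f_1(s)|\le\delta:=220\cdot7^j/\rho\qquad\text{for }|s|\le\rho .$$

Let $H=\max_{|s|=2r}|sf_0(s)|$. The maximum principle and Schwarz's lemma at infinity give

$$|\mu|\le H,\qquad|sf_0(s)|\le H,\qquad|sf_0(s)-\mu|\le\frac{4Hr}{|s|}\qquad\text{for }|s|\ge2r. \tag{4.8}$$

It remains to bound $H$. The function $f_0\prod_{i\le j}(s-s_i)$ is a polynomial of degree less than $j$. Comparing its size on the discs of radii $r$ and $5r$ about $3r$, we get

$$H\le2\cdot25^j\,r\max_{|s-3r|=r}|f_0(s)| .$$

Put $x=16\cdot25^jr$. If $C_0\ge25$, then $x\le\rho$. Inequality (2.1) on the disc $|s-x|<x$ gives $r|f(s)|\le x|f(x)|$ for $|s-3r|=r$. Therefore

$$H\le2\cdot25^j\big(x|f(x)|+r\delta\big).$$

By (4.4), $x|f(x)|\le3$. By (4.8), also $x|f(x)|\le|\mu|+4Hr/x+x\delta$. These two bounds give, respectively,

$$H\le2\cdot25^j(3+220\cdot7^j),\qquad H\le4\cdot25^j(|\mu|+2x\delta).$$

With (4.8), the first bounds $|\mu|$, and it bounds $\rho|f|$ on $|s|=\rho$. Inserting the second into $|f-\mu/s|\le4Hr/|s|^2+\delta$ gives (4.7). All constants grow at most exponentially in $j$, so a suitable $C_0$ exists. ∎

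**Proposition 4.4.** *Let $(j,\rho)$ be a gap and $K=C_0^{j+1}$.*

*(a) If $j=0$, then $\rho\le C_1R$.*

*(b) If $j=1$ and $s_1=0$, then $\rho\le C_1R^2$.*

*(c) If $r\ge1$ and $|s_i|\le r$ for $i\le j$, then $\rho\le\max\{e^{320Kr},(2R)^{16}\}$.*

*Proof.* Each $b$ chosen below satisfies $\operatorname{Re}b\ge2K/\rho\ge1/n$, so it may be used in both (4.2) and (4.5).

(a) By Lemma 4.3, $|f|\le K/\rho$ on $|s|\le\rho$. Take $b=64K/\rho$. Then $I_k(\rho)=b/(b+f(0))$, and (4.5) gives $|g_k|\ge\frac{64}{65}-\frac14>\frac12$. Thus $R\ge\rho/(128K)$.

The other two parts use a common estimate. Suppose that $s_*\ne0$ is a simple zero of $b+f$, with $-n/2\le\operatorname{Re}s_*\le0$ and $|b|\ge1/(2T)$ for some $T>0$. Suppose also that $|f|\le3/T$ on $|s-s_*|\le|s_*|/2$. Cauchy's estimate gives $|s_*f'(s_*)|\le6/T$. The residue at $s_*$ of the integrand in (4.3) therefore satisfies

$$\Big|\frac{bP_k(s_*)}{s_*f'(s_*)}\Big|\ge\frac1{12}\Big(1+\frac{\operatorname{Re}s_*}n\Big)^n\ge\frac{e^{2\operatorname{Re}s_*}}{12}. \tag{4.9}$$

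(b) Letting $r\downarrow0$ in (4.7) gives $|f-\mu/s|\le K/\rho$ for $0<|s|\le\rho$. Since $\operatorname{Re}f\ge0$ in the right half-plane, the residue $\mu$ is positive. By (4.4), $\mu\le2$.

Put $T=10^{-4}\sqrt{\rho/K}$. If $T<1$, the claim follows from $R\ge\frac18$. Otherwise set

$$s_*=\mu(-1+\mathrm iT),\qquad b=-f(s_*).$$

Then $|b-(1-\mathrm iT)^{-1}|\le10^{-8}T^{-2}$. Hence $\operatorname{Re}b\ge1/(4T^2)$ and $1/(2T)\le|b|\le2/T$.

On $|s|=\rho$ we have $|f|<|b|$. Since $b+f$ has one pole inside this circle, $s_*$ is its only zero there, and it is simple. The integrand in (4.3) is regular at $0$. Also, $|f|\le2/T+K/\rho\le3/T$ on $|s-s_*|\le|s_*|/2$. Now (4.5) and (4.9) give

$$|g_k|\ge e^{-4}/12-4\cdot10^{-4}\ge10^{-3}.$$

Thus $R\ge T/2000$, which proves (b).

(c) Put $\kappa=8Kr$ and $T=\rho^{1/4}$. We may assume $\rho\ge e^{320Kr}$, that is, $T\ge e^{10\kappa}$. We must show $R\ge T^{1/4}/2$. By (4.7),

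$$\Big|f(s)-\frac\mu s\Big|\le\frac{|\mu|}{8|s|}+\frac K{T^4}\qquad\text{on the annulus }\kappa\le|s|\le\rho. \tag{4.10}$$

On its inner circle, $|P_k|\le e^\kappa$.

*Case 1: $|\mu|\le T^{-1/2}$.* Take $b=T^{-1/4}$. On the annulus $|f|\le T^{-1/2}$, so $I_k(\rho)=I_k(\kappa)$ and $|I_k(\kappa)-1|\le2e^\kappa T^{-1/4}$. With (4.5), this gives $|g_k|\ge\frac12$, as required.

*Case 2: $|\mu|>T^{-1/2}$.* Evaluating (4.10) at $s=\kappa$, where $\operatorname{Re}f\ge0$, gives $\operatorname{Re}\mu\ge-|\mu|/4$. Choose $t=\pm|\mu|T$ with $t\operatorname{Im}\mu\le0$, and set

$$s_*=-\kappa+\mathrm it,\qquad b=-f(s_*).$$

We have $|t|\ge2\kappa$, $|s_*|^2\le2t^2$ and $|s_*|\le\rho/2$. By (4.10), $1/(2T)\le|b|\le2/T$, and $|f|\le3/T$ on $|s-s_*|\le|s_*|/2$.

Either $|\operatorname{Im}\mu|\ge|\mu|/2$ or $\operatorname{Re}\mu\ge|\mu|/2$. In both cases,

$$-\operatorname{Re}\frac\mu{s_*}=\frac{\kappa\operatorname{Re}\mu+|t\operatorname{Im}\mu|}{|s_*|^2}\ge\frac{\kappa|\mu|}{2|s_*|^2}.$$

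Using (4.7), $|\mu|\le K$ and $r\ge1$, we conclude that

$$\operatorname{Re}b\ge\frac{3Kr|\mu|}{|s_*|^2}-\frac K{T^4}\ge\frac1{T^2}.$$

On the outer circle $|f|<|b|$, and on the inner circle $|s(b+f)-\mu|\le|\mu|/2$. The winding numbers of $b+f$ on these circles are thus $0$ and $-1$. So $s_*$ is the only zero of $b+f$ in the annulus, and it is simple. The bound on the inner circle also gives $|I_k(\kappa)|\le4\kappa e^\kappa T^{-1/2}$. The residue theorem, (4.5) and (4.9) now yield

$$|g_k|\ge\frac{e^{-2\kappa}}{12}-\frac{4\kappa e^\kappa}{\sqrt T}-\frac{2\sqrt K}T\ge\frac{e^{-2\kappa}}{24}.$$

Therefore $R\ge Te^{-2\kappa}/48\ge T^{1/4}/2$. ∎

*Proof of Theorem 4.1.* Fix $C_2>\max\{8C_1,400C_0^2\}$. For the assertion on stable schemes, put $r_1=C_2R$. For the assertion on convergent schemes, put $r_1=0$ and $r_2=C_2R^2$. In both cases, define the remaining radii by

$$r_{i+1}=\exp(C_2^ir_i).$$

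Since $R\ge\frac18$, every nonzero radius is at least $\max\{1,2R\}$. Also $r_{i+1}\ge2r_i$.

Let $j$ be the largest index of a pole with $|s_j|\le r_j$, or $j=0$ if there is none. In the convergent case $j\ge1$, because $s_1=0$. By maximality,

$$\sum_{i>j}\frac1{|s_i|}\le\sum_{i>j}\frac1{r_i}\le\frac2{r_{j+1}}.$$

If $r_{j+1}\le n$, then $(j,r_{j+1}/8)$ is a gap. This contradicts Proposition 4.4(a) if $j=0$, and part (b) if $j=1$ in the convergent case. In all other cases it contradicts part (c) with $r=r_j$, since $(2R)^{16}\le e^{16r_j}$ and $C_2^j\ge400C_0^{j+1}$. Hence

$$n<r_{j+1}\le r_{m+1}.$$

Put $t_i=C_2^{i+1}r_i$. Whenever $r_i\ne0$, we have $t_i\ge C_2^{i+1}$, and so

$$t_{i+1}=C_2^{i+2}e^{t_i/C_2}\le t_i^2e^{t_i/2}\le e^{t_i}.$$

Take logarithms repeatedly in $n\le t_{m+1}$. In the stable case this gives $\ell_m\le t_1=C_2^3R$. In the convergent case it gives $\ell_{m-1}\le t_2=C_2^4R^2$. ∎

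### 4.3 Large step sizes

Problem (4.1) becomes easy when $\tau$ is large. The next lemma shows that a coupled problem then becomes hard. Bernstein's inequality is used in a similar way for a single resolvent in [18].

**Lemma 4.5.** *Every scheme satisfies $\varepsilon_n\ge(\tau+\tau^{-1})/(6n)$.*

*Proof.* For $\operatorname{Re}b>0$, take $\mathcal X=\mathcal Y=\mathbb C$ and

$$L=\mathrm{Id},\qquad B^{-1}y=\mathrm iy,\qquad Ax=\mathrm ix+(x-\tfrac12)/b.$$

The solution is $(\frac12,-\frac{\mathrm i}2)$, so the problem is admissible. Put $u_k=(p_k-\frac12)/b$. Then $\mathrm{res}_k=(\mathrm ip_k+u_k+q_k,\ \mathrm iq_k-p_k)$. Its first component plus $\mathrm i$ times its second is $u_k$, so $|u_k|\le\sqrt2\,\|\mathrm{res}_k\|$.

With $\theta=\tau/(1+\mathrm i\tau)$, we have $p_k=\tilde x_k/(1+\mathrm i\tau)-\theta u_k$. By induction, $\tilde x_k$ is a linear combination of $u_1,\dots,u_{k-1}$ with coefficients independent of $b$.

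The variable $\lambda=(b-\bar\theta)/(b+\theta)$ ranges over the open unit disc, and

$$u_k=\frac{1-\lambda}{2\operatorname{Re}\theta}\Big(\frac{\tilde x_k}{1+\mathrm i\tau}-\frac12\Big).$$

Thus $u_n$ is a polynomial in $\lambda$ of degree at most $n$. Its derivative at $\lambda=1$ is $1/(4\operatorname{Re}\theta)=(\tau+\tau^{-1})/4$. Bernstein's inequality gives $\sup_b|u_n|\ge(\tau+\tau^{-1})/(4n)$. ∎

*Proof of Theorem 2.2(b).* Theorem 4.1 and (4.2) give $\varepsilon_n\ge c\varphi/(n\tau)$. When $L=0$, the dual variables obey a recursion of the same form as the primal ones. Exchanging their roles gives $\varepsilon_n\ge c\varphi/(n\sigma)$. Lemma 4.5 supplies the remaining bound. ∎

### 4.4 Extension to averaged outputs

On linear problems, averaging the iterates can remove oscillations. A nonsmooth modification of (4.1) shows that this does not help in the worst case.

**Proposition 4.6.** *For every stable scheme, there is an admissible problem with $\mathcal X=\mathbb R^3$, $\mathcal Y=\{0\}$ and Lipschitz continuous $A$ with the following property. Every $z$ in the linear span of the variables of the first $n$ iterations satisfies $\|Az\|\ge R/(4n\tau)$.*

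*Proof.* Choose $b$ with $\operatorname{Re}b\ge1/n$ and $\eta:=\min_{k\le n}|g_k(b)|\ge R|b|/2$. Since $g_1=nb/(1+nb)$, we have $\eta\le1$. The number $a=1/(nb)$ satisfies $|a|\le1$ and $\operatorname{Re}a\ge|a|^2$. On $\mathbb C\times\mathbb R$, define

$$\tau A(x,t)=\big(a(x-1),\ t+|a|\max\{0,\eta-|x-1|\}\big).$$

This map is Lipschitz continuous. It is monotone because

$$\operatorname{Re}a\,|\Delta x|^2+|\Delta t|^2-|a||\Delta x||\Delta t|\ge0,$$

and hence it is maximally monotone. Its zero $(1,-|a|\eta)$ has norm at most $\sqrt2$.

At the points $(p_k,0)$ with $k\le n$, the map agrees with (4.1). The first $n$ iterations therefore stay in the plane $t=0$. Everywhere on that plane,

$$\tau\|A(x,0)\|\ge\frac{|a|\eta}{\sqrt2}\ge\frac R{2\sqrt2\,n}.$$

Replacing $A$ by $z\mapsto A(\sqrt2z)/\sqrt2$ makes the problem admissible and gives the stated bound. ∎

## 5 Conclusions and future work

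For stable schemes with tied weights and the usual step sizes, each additional pair of variables applies one more logarithm to the loss against the optimal order $1/n$. One additional pair also more than pays for a convergence guarantee. Sections 3.1, 4.1 and 4.2 involve only one resolvent, so the same law holds for nonexpansive fixed-point iterations with $m=N-1$ stored vectors.

The constants have not been optimized, and the results do not predict performance at the ten iterations used in [1]. Three questions remain open.

- Theorem 4.1 assumes bounded iterates on the problems (4.1). Can a scheme that is accurate at iteration $n$, and diverges afterwards, do better?
- If $\sigma\tau$ may grow with $n$, the optimal value of $n\varepsilon_n$ lies between $c\sqrt\varphi$ and $C\varphi$. Which order is correct?
- The upper bounds apply to convex optimization, but the lower bounds use operators that need not be subdifferentials. Does a similar hierarchy govern objective values in convex problems?

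## References

1. S. Banert, A. Ringh, J. Adler, J. Karlsson, O. Öktem. Data-driven nonsmooth optimization. *SIAM J. Optim.* 30 (2020). arXiv:1808.00946.
2. G. Gu, J. Yang. Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. *SIAM J. Optim.* 30 (2020).
3. Yu. Nesterov. How to make the gradients small. *Optima* 88 (2012).
4. S. Sabach, S. Shtern. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.* 27 (2017).
5. F. Lieder. On the convergence rate of the Halpern-iteration. *Optim. Lett.* 15 (2021).
6. D. Kim. Accelerated proximal point method for maximally monotone operators. *Math. Program.* 190 (2021).
7. J. Park, E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. *ICML* (2022).
8. P. Vernimmen, F. Glineur, B. Goujaud, A. B. Taylor. Limited-memory first-order methods: identification, reconstruction, H-duality and application to optimized methods. arXiv:2611.21611.
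9. Y. Arjevani, O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. *ICML* (2016).
10. N. Golowich, S. Pattathil, C. Daskalakis. Tight last-iterate convergence rates for no-regret learning in multi-player games. *NeurIPS* (2020).
11. Y. Malitsky. Golden ratio algorithms for variational inequalities. *Math. Program.* 184 (2020).
12. J. Lucas, S. Sun, R. Zemel, R. Grosse. Aggregated momentum: stability through passive damping. *ICLR* (2019).
13. L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26 (2016).
14. H. H. Bauschke, P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* 2nd ed., Springer, 2017.
15. J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80 (1958).
16. B. He, X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.* 5 (2012).
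17. A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.* 40 (2011).
18. Z. Jia, Y. Shehu, Y. Yao. Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding. arXiv:2607.24643.
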